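# CERTIFYING ADDITIVE REPRESENTATIONS: SQUARES, VOCABULARIES, AND HIDDEN MEMORIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation is often called linear because edits to a sentence have effects that nearly add. That evidence concerns four sentences at a time, while the conclusion concerns all of them. We determine how much is lost in between. Take sentences with $K$ slots and $q$ words per slot, represented in $\mathbb R^d$, and suppose that any two edits of disjoint sets of slots add up to within $\varepsilon$ in every context. The worst-case distance from an additive representation is then $\varepsilon\sqrt{\min(K,q,d)}$, up to powers of $\log K$. For fixed $q$ its exact order is $\varepsilon\log(2\min(K,d))$, which is the sharp Euclidean form of the Kalton–Roberts theorem. For $q\ge K^2$ and unrestricted width its exact order is $\varepsilon\sqrt K$. The constant for unrestricted width is also the best factor with which sampled four-sentence experiments can bound the root-mean-square error of the best additive model on an arbitrary corpus. For fixed $q$, a bounded representation and a corpus with known word frequencies, an explicit test gives such a bound from $O(\log^3K)$ evaluations, up to a factor $O(\log^{3/2}K)$ and any fixed additive tolerance. With large vocabularies the loss is caused by memorisation. For $q=K$ prime we construct a ReLU network in which, as $K\to\infty$, every composite edit has the same effect in all contexts up to vanishing relative error, and every single path recovers the Shapley shares with vanishing total error. Yet additive models explain a vanishing fraction of its variance on its corpus.

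## 1 INTRODUCTION

Take the sentence *The young pilot lands the plane*. Replace *young pilot* by *old sailor*, replace *plane* by *glider*, and then make both changes. A language model assigns a vector to each of the four sentences. If the vectors form a parallelogram, the two edits add. Suppose that every experiment of this kind gives a parallelogram up to a small error. We ask whether each word in each position can then be given one vector, so that every sentence is close to the sum of its words.

Such experiments are standard evidence for the linear representation hypothesis (Park et al., 2024; Trager et al., 2023). Anonymous (2027) develop them on a lattice of edits. They find that the effects of an edit gather in a cone, that pairwise interactions are moderate, and that a *walker*, which applies the edits one after another, reads nearly the same Shapley shares in every order. Their lattices are small enough to measure in full, and they ask whether the findings persist in naturally occurring text. Natural text cannot be enumerated, its slots are dependent, and each slot admits many words. There one has to infer global structure from local measurements.

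With no error the inference is immediate. With error $\varepsilon$, applying the edits one at a time accumulates an error $(K-1)\varepsilon$ over $K$ slots. Kalton & Roberts (1983) proved that for a scalar output and two words per slot this accumulation can be avoided altogether. We study vector outputs and arbitrary vocabularies, and find that the size of the vocabulary decides the matter. With few words per slot the loss is logarithmic. With many, a lookup table can look additive in every small experiment.

**Contributions.**

1. **The stability constant** (§2): the loss is the square root of the smallest of length, vocabulary and width, up to logarithms. We find its exact order for fixed vocabulary, and for large vocabulary with unrestricted width.
2. **Tests for an arbitrary corpus** (§3): explicit distributions of four-sentence experiments whose readings bound the error of the best additive model. Their worst-case factors are optimal up to logarithms.
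3. **Hidden memories** (§4): representations that are far from additive on a corpus and pass every four-sentence test. One of them also has narrow cones and nearly path-independent walkers throughout the lattice.

## 2 THE STABILITY CONSTANT

### 2.1 From edits to squares

Fix $K,q\ge2$. A *sentence* is a point of $X=[q]^K$, and a *representation* is any map $F:X\to\mathbb R^d$. Norms are Euclidean, and $c,C$ denote positive absolute constants. A representation is *additive* if it has the form $L(x)=\sum_i\mu_i(x_i)$.

**Definition 2.1 (Square, interaction).** *A* square *is a quadruple $(x,x',y,y')$ in which $y,y'$ arise from $x,x'$ by exchanging their words on some set of slots. Its* interaction *is*
$$\iota_F:=F(x)+F(x')-F(y)-F(y'),\tag{1}$$
*and $I(F)$ is the largest value of $\|\iota_F\|$ over all squares.*

The interaction measures how far two composite edits on disjoint slots are from adding. Equivalently, it measures how the effect of one composite edit changes with its context. The linear-ruler assumption of Anonymous (2027) says that $I(F)=0$.

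**Definition 2.2 (Stability constant).** *Let $\operatorname{dist}_\infty(F):=\min_L\max_x\|F(x)-L(x)\|$, with $L$ additive. The* stability constant *$\Lambda(K,q,d)$ is the least number such that*
$$\operatorname{dist}_\infty(F)\le\Lambda(K,q,d)\,I(F)\qquad\text{for all }F:[q]^K\to\mathbb R^d.\tag{2}$$
*For unrestricted width we write $\Lambda(K,q):=\sup_d\Lambda(K,q,d)$.*

Since $I(F)\le4\operatorname{dist}_\infty(F)$, the constant is at least $1/4$. It is nondecreasing in each argument, because a representation may ignore slots, merge words and leave coordinates unused.

### 2.2 Corpora and tests

An experiment measures an average over squares, and one usually cares about an average over text.

**Definition 2.3 (Corpus, test).** *A* corpus *is a probability distribution $\nu$ on $X$, and a* test *is a probability distribution $\tau$ on squares. Write $\|\cdot\|_\nu$ and $\|\cdot\|_\tau$ for root-mean-square norms, and put $\operatorname{dist}_\nu(F):=\min_L\|F-L\|_\nu$, with $L$ additive. The test* certifies $\nu$ with factor $a$ *if*
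$$\operatorname{dist}_\nu(F)\le a\,\|\iota_F\|_\tau\qquad\text{for every representation }F.\tag{3}$$

The test may depend on the corpus but not on the representation. The squares of both sides of (3) add over output coordinates, so its validity does not depend on $d$.

**Proposition 2.4 (Stability is testability).** *For every $F$, $\operatorname{dist}_\infty(F)=\max_\nu\operatorname{dist}_\nu(F)$. Moreover, $\Lambda(K,q)$ is the least $a$ such that every corpus on $[q]^K$ has a test that certifies it with factor $a$.*

The proof is in Appendix A. The vector-valued constant therefore governs mean-square tests even for a scalar output.

### 2.3 Length, vocabulary and width

**Theorem 2.5 (The price of local evidence).** *Let $K,q\ge2$ and $d\ge1$.*

*(a) With $s=\min(K,q,d)$,*
$$\frac{c\sqrt s}{\log^{3/2}(2s)}\;\le\;\Lambda(K,q,d)\;\le\;C\sqrt s\,\log^{3/2}K.$$

*(b) With $C_q$ depending only on $q$,*
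$$c\log\big(2\min(K,d)\big)\;\le\;\Lambda(K,q,d)\;\le\;C_q\log\big(2\min(K,d)\big).$$

*(c) If $q\ge K^2$, then $c\sqrt K\le\Lambda(K,q)\le4\sqrt K$.*

The upper bounds in (a) and (c) are proved in Appendix B, part (b) in Appendix C, and the lower bounds in (a) and (c) in Appendix D.

For $q=2$, part (b) says that an $\varepsilon$-additive set function on a finite set, with values in $\mathbb R^d$, lies within $O(\varepsilon\log 2d)$ of an additive one, however large the set. Applying the Kalton–Roberts theorem to each coordinate gives $O(\varepsilon\sqrt d)$. Part (a) shows that the square root does appear, up to logarithms, once length and vocabulary are both as large as the width.

## 3 TESTS THAT CERTIFY A CORPUS

### 3.1 Two explicit tests

**Theorem 3.1 (Explicit tests).** *Let $\nu$ be any corpus on $[q]^K$.*

*(a) There is a test that certifies $\nu$ with factor $4\sqrt K$. One square is drawn from fewer than $2K$ independent samples of $\nu$.*

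*(b) If $q\le K$, there is a test that certifies $\nu$ with factor $C\sqrt q\log^{3/2}K$. Given the frequency under $\nu$ of each word in each slot, one square is drawn with $K^{O(1)}$ samples of $\nu$, random choices and arithmetic operations.*

The proof is in Appendix B. The test in (a) cuts the slots into $M$ dyadic blocks, choosing $M$ with probability proportional to $\sqrt M$. It builds two hybrids, each block copied from a fresh corpus sentence, and exchanges the second halves of all their blocks. The test in (b) replaces blocks by mixtures of many corpus sentences.

Both tests use the same mechanism. When $M$ independent sentences enter one square, their separate contributions to its interaction are orthogonal, so each contribution has size at most $M^{-1/2}$ times the reading. If each sentence enters with weight $t$, rescaling its contribution costs $1/t$. Plain averaging has $t=1/M$ and loses $\sqrt M$. With a small vocabulary, the fluctuations of different sentences cancel. Then $t$ can be of order $(Mq\log K)^{-1/2}$, and the loss no longer grows with $M$.

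**Corollary 3.2 (Few evaluations suffice).** *Suppose that $\|F(x)\|\le1$ for all $x$ and that $\tau$ certifies $\nu$ with factor $a$. Let $\eta>0$ and $0<\delta<1$. Draw $n\ge64a^2\eta^{-2}\ln(1/\delta)$ independent squares from $\tau$, and let $\hat r$ be the root mean square of their interactions. With probability at least $1-\delta$,*
$$\operatorname{dist}_\nu(F)\le\max(\eta,\,2a\hat r).\tag{4}$$
*Conversely, $\hat r\le4\operatorname{dist}_\infty(F)$ always.*

For fixed $q$, $\eta$ and $\delta$, Theorem 3.1(b) thus needs $O(\log^3K)$ evaluations of the model, whatever the width and whatever the dependence between slots. A single walker through $K$ edits needs $K+1$.

### 3.2 The last logarithm

For two words per slot, the test above passes through $O(\log K)$ scales and loses $\sqrt{\log K}$ at each. The second loss comes from keeping all $K$ coordinates of a random sum bounded. To prove Theorem 2.5(b), we code sentences by signs and replace the sum $t\sum_jx_j$ by the coordinatewise product
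$$\operatorname{Im}\prod_{j\le M}(1+\mathrm i\,t\,x_j).\tag{5}$$
This is always bounded when $Mt^2\le1$. Averaging out samples reduces $M$, and keeping each sample with probability one half halves $t$. Both identities are exact, and together they connect consecutive scales at constant cost. By Proposition 2.4, the best worst-case factor for fixed $q$ is therefore of order exactly $\log K$.

## 4 MEMORIES THAT PASS THE TESTS

### 4.1 A lookup table looks additive

**Theorem 4.1 (Hidden memory).** *Let $s=\min(K,q)\ge100$. There are a representation $F$ of width $8s^2$ and a corpus $\nu$ such that:*

*(a) the corpus sentences have orthonormal representations, and $\operatorname{dist}_\nu(F)^2\ge7/8$;*

*(b) for every $m$ and every set of $m$ sentences in $X$, some additive map agrees with $F$ on all of them to within $12\sqrt{m/s}\,\log_2s$.*

The proof is in Appendix D. The representation has one neuron per corpus sentence. The neuron counts the words that the input shares with that sentence, and stays silent below a threshold. Counting is additive, so only the threshold causes interactions. A large vocabulary makes accidental agreements rare and permits a very low threshold.

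Part (b) covers more than squares. Any $m$ evaluations, even if chosen adaptively, are consistent with a representation that is uniformly within $12\sqrt{m/s}\log_2s$ of additive. A procedure that never rejects such representations cannot reject this one after $m$ evaluations.

### 4.2 Narrow cones and agreeing walkers

Cones and walkers measure error relative to the size of an edit, so they might seem to give stronger evidence. For two distinct sentences $x,x^*$, put $\mu^*=F(x^*)-F(x)$. A walker changes the slots in which they differ one at a time, in some order $\pi$. Its readout for slot $i$ is
$$w_{\pi,i}=\langle\Delta_{\pi,i},\mu^*\rangle/\|\mu^*\|^2,$$
where $\Delta_{\pi,i}$ is the change of $F$ at that step. The Shapley share $\phi_i$ is the mean of $w_{\pi,i}$ over all orders.

**Theorem 4.2 (Cones and walkers miss the memory).** *Let $K=q\ge100$ be prime, and put $\varepsilon=7K^{-1/8}$. There are an explicit corpus $\nu$ and an explicit representation $F$ of width $K^2+K^3$, computed by one ReLU layer with a skip connection, such that:*

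*(a) for every replacement of given words by other words on any set of slots, its effects $\Delta,\Delta'$ in any two contexts satisfy $\|\Delta-\Delta'\|\le\varepsilon\|\Delta\|$;*

*(b) for every two distinct sentences and every order $\pi$, $\sum_i|w_{\pi,i}-\phi_i|\le2\varepsilon$;*

*(c) the best additive map explains at most a fraction $5K^{-1/4}$ of the variance of $F$ under $\nu$.*

The proof is in Appendix E. The linear-ruler assumption holds here in both direction and magnitude, up to vanishing relative error, even for edits that rewrite most of the sentence. Every walker is accurate. Neither property implies that an additive model describes the corpus. With two words per slot the situation is different: property (a) and Theorem 2.5(b) would put $F$ within $O(\varepsilon\log K)$ times its diameter of an additive map.

## 5 RELATED WORK

**Linear and additive representations.** Park et al. (2024) define linearity through the directions of counterfactual differences, and Trager et al. (2023) through additive decompositions. Sonthalia et al. (2026) compare these notions, and Uselis et al. (2026) derive additive structure from compositional generalisation. The edit lattice, effect cones and walker used here are those of Anonymous (2027). Di Cecco (2026) uses a four-point difference as a measure of additivity and as a training penalty. Our counterexamples have the form of the key–value memories of Geva et al. (2021).

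**Stability of additivity.** Kalton & Roberts (1983) proved $\Lambda(K,2,1)\le45$, and the constant has since been improved (Feige et al., 2020; Ho & Kania, 2026). Kochanek (2013) studies vector values. He records the elementary bounds obtained by induction and by coordinates, and shows that no uniform constant exists for Hilbert space. Our logarithmic lower bound is a finite version of the map of Kalton & Peck (1979); see Cabello Sánchez & Castillo (2004) for related nontrivial twisted sums. We claim no novelty for that mechanism. Logarithmic bounds for scalar functions on general convex sets appear in Brudnyi & Kalton (2000).

The usual route to upper bounds for vector values combines the dyadic type estimate of Enflo et al. (1975) with Maurey's extension theorem (Brudnyi & Kalton, 2000; Cuesta, 2019). On the cube it pays the type-2 constant of $\ell_\infty^K$, which has order $\sqrt{\log K}$. Theorem 3.1(b) is a constructive counterpart of this route, and Theorem 2.5(b) removes that loss. The product (5) is a classical Riesz product. To our knowledge, the sharp upper bound, the dependence on the vocabulary and the examples of §4 are new.

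**Testing.** Linearity testing begins with Blum et al. (1993), and Dinur & Golubev (2019) use squares to test direct sums over $\mathbb F_2$ under the uniform distribution. Fleming & Yoshida (2020) test exact linearity on $\mathbb R^n$ under arbitrary distributions. Arora et al. (2023) allow numerical error, with a gap that grows polynomially in $n$ for additivity. These works bound the probability of disagreement. We bound mean-square error on a discrete lattice, and determine the best factor for tests made of squares up to logarithms.

## 6 CONCLUSION

**Limitations.** Theorem 2.5(a) leaves logarithmic gaps. For fixed $q$, the tests with optimal factor $\log K$ come from a separation argument, and the efficient test loses a further $\sqrt{\log K}$. The tests evaluate hybrids that need not be grammatical, so a large reading does not show that additivity fails on the corpus itself. The counterexamples are asymptotic constructions, and we do not claim that trained models contain them. The results concern additivity in the edited slots, and leave open whether other features are represented linearly.

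Nearly additive edits do imply a nearly additive representation, at a price set by the smallest of length, vocabulary and width. When each slot has a few alternatives, the price is logarithmic and a small experiment gives a bound for an arbitrary corpus. When slots range over a large vocabulary, the same evidence is compatible with a representation that mainly memorises its corpus.

## A PRELIMINARIES AND PROOF OF PROPOSITION 2.4

**Anchoring.** Let $o^{i\leftarrow b}$ be the sentence $o$ with the word $b$ in slot $i$. Changing $o$ into $x$ one slot at a time shows that
$$F(x)-F(o)-\sum_i\big(F(o^{i\leftarrow x_i})-F(o)\big)\tag{6}$$
is a sum of at most $K-1$ interactions. It vanishes if $x$ and $o$ differ in at most one slot. In particular $\Lambda(K,q)\le K-1$.

**Midpoints.** Identify sentences with their one-hot codes. These are the vertices of the product $P$ of $K$ probability simplices. For $p\in P$, let $f(p)$ be the mean of $F$ when the slots are drawn independently with marginals $p$ (Owen, 1972). Draw $x,x'$ independently in this way from $p,p'$, and exchange each slot independently with probability $1/2$. The mean interaction of the resulting square is
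$$J(p,p'):=f(p)+f(p')-2f\big(\tfrac{p+p'}2\big).\tag{7}$$
Hence $\|J(p,p')\|\le I(F)$. We write $u\in P$ for the point with all entries $1/q$.

**Imprints.** Let $D$ be a vector-valued function of independent random variables $x_1,\dots,x_M$. The *imprint* of $x_j$ on $D$ is $D^{(j)}(x):=\mathbb E[D\mid x_j=x]-\mathbb ED$. The mean and the imprints are orthogonal projections of $D$ onto mutually orthogonal subspaces (Hoeffding, 1948), so
$$\|\mathbb ED\|^2+\sum_j\mathbb E\|D^{(j)}(x_j)\|^2\le\mathbb E\|D\|^2.\tag{8}$$

**The worst corpus sees the uniform distance.** We have $\operatorname{dist}_\infty(F)^2=\min_L\max_\nu\|F-L\|_\nu^2$. The objective is convex in $L$ and linear in $\nu$, and $\nu$ ranges over a compact simplex. The minimax theorem gives the first claim. Since $\|\iota_F\|_\tau\le I(F)$, tests with factor $a$ for all corpora imply $\Lambda(K,q)\le a$.

**A uniform bound yields a test.** Fix $\nu$ and write $\Lambda=\Lambda(K,q)$. Let $\mathcal V$ be the set of vectors $(\|\iota_F(\sigma)\|^2)_\sigma$, indexed by squares $\sigma$, where $F$ has any width and $\operatorname{dist}_\nu(F)=1$. If $\mathcal V$ is empty, every test works. Otherwise $\mathcal V$ is convex, because one may form $\sqrt\theta F\oplus\sqrt{1-\theta}F'$. By (2), it is disjoint from the open convex set of vectors with all coordinates below $\Lambda^{-2}$.

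A separating functional is bounded above on the latter set, so its coefficients are nonnegative. Normalise them to a distribution $\tau$. Then $\|\iota_F\|_\tau^2\ge\Lambda^{-2}$ whenever $\operatorname{dist}_\nu(F)=1$, which is (3) by homogeneity. □

## B PROOF OF THEOREM 3.1 AND ITS CONSEQUENCES

**Costs.** Say that a nonnegative quantity $N(F)$ has *cost* $a$ if $N(F)\le a\|\iota_F\|_\tau$ for a test $\tau$ that does not depend on $F$. A vector has the cost of its norm. Thus (7) has cost $1$ and (6) has cost $K$. We use three rules, each of which constructs the new test from the old ones.

1. If $N_l$ has cost $a_l$, then $\sum_lN_l$ has cost $\sum_la_l$. Mix the tests with weights proportional to $a_l$ and apply Cauchy–Schwarz.
2. If $\omega$ is random and each $N_\omega$ has cost $a$, then $(\mathbb EN_\omega^2)^{1/2}$ has cost $a$. Draw $\omega$ and use its test.
3. If, in addition, $N_\omega$ vanishes outside an event of probability at most $\rho\le1$, then $(\mathbb EN_\omega^2)^{1/2}$ has cost $2a\sqrt\rho$ and $\mathbb EN_\omega$ has cost $2a\rho$.

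For the third rule, draw $\lceil1/\rho\rceil$ copies of $\omega$ and use the test of the first that lies in the event. If there is none, use a square with four equal corners. On the event, the selected $\omega$ has density at least $\sum_{k<\lceil1/\rho\rceil}(1-\rho)^k\ge1/(2\rho)$ relative to its original law. Hence $\mathbb EN_\omega^2\le2\rho a^2\|\iota_F\|_\tau^2$. Cauchy–Schwarz gives the bound on the mean.

### B.1 The block test

**Hybrids interpolate between $F$ and an additive map.** Add ignored slots so that the length $K'<2K$ is a power of two. For $M=1,2,4,\dots,K'$, cut the slots into $M$ equal consecutive blocks. Let $Z_M$ copy each block from an independent sample of $\nu$, and let $g_{M,B}$ be the imprint of block $B$ on $F(Z_M)$. Put
$$L_M(x):=\mathbb EF(Z_M)+\sum_Bg_{M,B}(x_B).$$
On the support of $\nu$, $L_1=F$ and $L_{K'}$ is additive.

**One square compares two levels.** For $M<K'$, take independent copies $Z,Z'$ of $Z_M$ and exchange the second halves of all blocks. Each of the two new sentences has the law of $Z_{2M}$. Let $\iota$ be the interaction of this square. Then $\mathbb E\iota=2\mathbb EF(Z_M)-2\mathbb EF(Z_{2M})$. If $B$ has halves $B_0,B_1$, the imprints of $Z_B$ and of $Z'_B$ on $\iota$ both equal
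$$h_B:=g_{M,B}-g_{2M,B_0}-g_{2M,B_1}.$$
By (8), $\|\mathbb E\iota\|^2+2\sum_B\|h_B\|_\nu^2\le\mathbb E\|\iota\|^2$. Therefore
$$\|L_M-L_{2M}\|_\nu\le\tfrac12\|\mathbb E\iota\|+\sum_B\|h_B\|_\nu\le\sqrt{\tfrac14+\tfrac M2}\,\big(\mathbb E\|\iota\|^2\big)^{1/2}.$$
This has cost $\sqrt M$. The sum over levels is at most $\sqrt{K'}/(\sqrt2-1)<4\sqrt K$. This proves Theorem 3.1(a).

**Small width.** The formula for $\mathbb E\iota$ also shows that $\mathbb E_\nu F$ is within $\frac12\lceil\log_2K\rceil I(F)$ of $\mathbb EF(Z_{K'})$. The latter depends only on the slot marginals of $\nu$. For scalar $F$, linear programming duality gives $\operatorname{dist}_\infty(F)=\frac12\max(\mathbb E_\nu F-\mathbb E_{\nu'}F)$, over pairs $\nu,\nu'$ with equal slot marginals. Treating each coordinate separately, we obtain
$$\Lambda(K,q,d)\le\tfrac12\sqrt d\,\lceil\log_2K\rceil.\tag{9}$$

### B.2 The mixture test

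**Setup.** Let $q\le K$. Replace $F$ by (6) for a fixed $o$. This changes no interaction and no distance, and now every value $f(p)$ has cost $K$. Extend $f$ by zero outside $P$.

Let $x_1,x_2,\dots$ be independent samples of $\nu$. Put $\bar p=\mathbb Ex_1$, $\xi_j=x_j-\bar p$ and $p^\circ=(\bar p+u)/2$. Let $Q$ be the least power of two with $Q\ge48q\ln K$, and let $h=\lceil3\log_2K\rceil$. For $1\le k\le h$ define
$$t_k=2^{-k},\qquad M_k=\max(2^{k-1},4^k/Q),\qquad R_k=p^\circ+t_k\sum_{j\le M_k}\xi_j.$$
Then $M_1=1$, $M_{k+1}/M_k\in\{2,4\}$ and $M_kt_k^2\ge1/Q$. Let $g_k$ be $t_k^{-1}$ times the imprint of one sample on $f(R_k)$.

**The mixtures rarely leave $P$.** We claim that each $R_k$, and also $Y:=R_h-t_hx_1$, has a negative entry with probability at most $K^{-4}$.

If $M_kt_k=1/2$, the terms in $\bar p$ cancel and no entry is negative. Otherwise $M_kt_k^2=1/Q$. Fix an entry with frequency $p>0$, and let $z=(p+1/q)/2$ be the corresponding entry of $p^\circ$, so that $z^2\ge p/q$. A negative value requires a binomial count with mean at most $M_kp$ to fall at least $z/(2t_k)$ below its mean. For $Y$ this uses $t_hp\le z/2$. By the Chernoff bound, the probability is at most
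$$\exp\Big(-\frac{z^2}{8t_k^2M_kp}\Big)\le e^{-Q/(8q)}\le K^{-6}.$$
Entries with $p=0$ are never negative, and there are at most $K^2$ entries. This proves the claim. The entries of $R_k$ sum to one in each slot, so $R_k\in P$ whenever they are nonnegative.

**The first scale is close to $F$.** Since $R_1=(x_1+u)/2$, the difference $F(x)-g_1(x)$ is a constant plus $J(x,u)$. The norm $\|J(\cdot,u)\|_\nu$ has cost $1$.

**Consecutive scales are close.** Split the $M_{k+1}$ samples into $b\in\{2,4\}$ groups of size $M_k$. Let $p_1,\dots,p_b$ be the copies of $R_k$ formed from these groups, and put
$$D:=f(R_{k+1})-\tfrac12\sum_{l\le b}f(p_l)+\big(\tfrac b2-1\big)f(p^\circ).$$
Suppose that all these points lie in $P$. For $b=2$ we have $D=-\frac12J(p_1,p_2)$. For $b=4$ we have $R_{k+1}+p^\circ=\frac12\sum_lp_l$, and so
$$D=J(R_{k+1},p^\circ)-J\big(\tfrac{p_1+p_2}2,\tfrac{p_3+p_4}2\big)-\tfrac12J(p_1,p_2)-\tfrac12J(p_3,p_4).$$
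In either case $D$ has cost $3$. On the complementary event, of probability at most $5K^{-4}$, it has cost $4K$. Thus $(\mathbb E\|D\|^2)^{1/2}$ has cost $3+8\sqrt5/K\le12$.

Each sample has imprint $t_{k+1}(g_{k+1}-g_k)$ on $D$. By (8) and $M_{k+1}t_{k+1}^2\ge1/Q$, the norm $\|g_{k+1}-g_k\|_\nu$ has cost $12\sqrt Q$.

**The last scale is almost additive.** Write $t=t_h$, so that $K^{-3}/2<t\le K^{-3}$. The point $Y$ is independent of $x_1$. Fix $x_1=x$.

If $Y$ is nonnegative, draw a sentence $y$ with independent slots and marginals $Y/(1-t)$. Overwrite each slot by the word of $x$ independently with probability $t$. The mean of $F$ on the result is $f(R_h)$. Expand this value of $F$ by (6), anchored at $y$. The anchored terms are additive in $x$. The remainder has cost $K$ and vanishes unless at least two slots were overwritten, an event of probability at most $K^2t^2/2$. If $Y$ has a negative entry, we only use that $f(R_h)$ has cost $K$.

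By the third rule, $\mathbb E[f(R_h)\mid x_1=x]$ differs from an additive function of $x$ by a vector of cost $K^3t^2+2K^{-3}\le5t$. Hence $\operatorname{dist}_\nu(g_h)$ has cost $5$.

**Summing the scales.** Altogether, $\operatorname{dist}_\nu(F)$ has cost $6+12(h-1)\sqrt Q\le C\sqrt q\log^{3/2}K$. All $M_k$ and all values $1/\rho$ used above are polynomial in $K$, and every event can be checked from $\bar p$ and the random choices. The three rules therefore give the stated sampler. □

**The upper bounds in Theorem 2.5(a) and (c).** By Proposition 2.4, Theorem 3.1(a) gives $\Lambda(K,q)\le4\sqrt K$. This covers (c) and the case $s=K$ of (a). Theorem 3.1(b) covers $s=q$, and (9) covers $s=d$. □

**Proof of Corollary 3.2.** Put $m=\|\iota_F\|_\tau^2$. If $a^2m\le\eta^2$, then (4) follows from (3). Otherwise, since $\|\iota_F\|^2\in[0,16]$, the Chernoff bound gives $\Pr(\hat r^2\le m/4)\le e^{-9nm/512}\le\delta$. Outside this event, $\operatorname{dist}_\nu(F)\le a\sqrt m\le2a\hat r$. The converse follows from $\hat r\le I(F)$. □

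## C PROOF OF THEOREM 2.5(b)

We use the following theorem of Kalton & Roberts (1983). *If a real function $G$ on the subsets of a finite set satisfies $|G(A\cup B)-G(A)-G(B)|\le1$ for all disjoint $A,B$, then it is uniformly within $45$ of an additive set function.*

### C.1 Two words per slot

**Scalar projections are almost linear.** Code sentences by $\{-1,1\}^K$. Then $f$ is the multilinear extension of $F$ to $[-1,1]^K$, and additive maps are the affine maps. Assume $I(F)\le1$.

By the Kalton–Roberts theorem, each $\langle v,f\rangle$ is within $45\|v\|$ of an affine function. This holds at the vertices, and by averaging on the whole cube. After subtracting an affine map from $F$, we may therefore assume $f(0)=0$ and $\|f\|\le90\sqrt d$. For every $v\in\mathbb R^d$ there is then $\ell(v)\in\mathbb R^K$ with
$$|\langle v,f(z)\rangle-\ell(v)\cdot z|\le90\|v\|\quad\text{on }[-1,1]^K,\qquad\|\ell(v)\|_1\le180\sqrt d\,\|v\|.\tag{10}$$
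We take the choice of least Euclidean norm, which is measurable in $v$. Applying (10) to all unit vectors gives, for every random point $R$ of the cube,
$$\|\mathbb Ef(R)-f(\mathbb ER)\|\le180.\tag{11}$$

**A dual witness.** By finite-dimensional duality there is $\lambda:X\to\mathbb R^d$ that annihilates affine maps and satisfies $\sum_z\|\lambda(z)\|=1$ and $\sum_z\langle\lambda(z),F(z)\rangle=\operatorname{dist}_\infty(F)$. Let the random pair $(x,v)$ take each of the values $(z,\lambda(z)/\|\lambda(z)\|)$ and $(-z,0)$ with probability $\|\lambda(z)\|/2$. Then
$$\|v\|\le1,\quad\mathbb Ex=0,\quad\mathbb Ev=0,\quad\mathbb E\,v\otimes x=0,\quad\mathbb E\langle v,F(x)\rangle=\tfrac12\operatorname{dist}_\infty(F).\tag{12}$$
Let $\nu$ be the law of $x$, and let $(x_j,v_j)$ be independent copies of the pair.

**Bounded mixtures.** Products of vectors in $\mathbb C^K$ are taken coordinatewise. For $mt^2\le1$, put
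$$Z_{m,t}:=\tfrac12\operatorname{Im}\prod_{j\le m}(1+\mathrm itx_j).$$
Each coordinate of the product has modulus $(1+t^2)^{m/2}<2$, so $Z_{m,t}$ lies in the cube. Let $g_{m,t}$ be the imprint of one sample on $f(Z_{m,t})$.

**Averaging out samples.** For $1\le m\le M\le t^{-2}$, we have $\mathbb E[Z_{M,t}\mid x_1,\dots,x_m]=Z_{m,t}$. By (11), the difference $\mathbb E[f(Z_{M,t})\mid x_1,\dots,x_m]-f(Z_{m,t})$ has norm at most $180$. Each of its $m$ imprints is $g_{M,t}-g_{m,t}$. By (8),
$$\|g_{M,t}-g_{m,t}\|_\nu\le180/\sqrt m.\tag{13}$$

**Thinning the samples.** Let $M=t^{-2}$. Keep each factor of the product independently with probability $1/2$, and call the resulting point $Z'$. Given the samples, the mean of $Z'$ is $Z_{M,t/2}$. By (11), the difference $\mathbb E[f(Z')\mid x_1,\dots,x_M]-f(Z_{M,t/2})$ has norm at most $180$. Each of its imprints is $\frac12\mathbb Eg_{1+B,t}-g_{M,t/2}$, where $B\sim\mathrm{Bin}(M-1,\frac12)$. Hence
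$$\|\tfrac12\mathbb Eg_{1+B,t}-g_{M,t/2}\|_\nu\le180t.$$
Since $\mathbb E(1+B)^{-1}\le2/M$, (13) gives $\|\mathbb Eg_{1+B,t}-g_{M,t}\|_\nu\le180\sqrt2\,t$. It also gives $\|g_{4M,t/2}-g_{M,t/2}\|_\nu\le180t$. Together these yield
$$\|g_{4M,t/2}-\tfrac12g_{M,t}\|_\nu\le540t.\tag{14}$$

**Each scale costs a constant.** For $k\ge0$, take $t=2^{-k}$ and $M=4^k$, and put
$$a_k:=\frac2t\,\mathbb E\langle v_1,f(Z_{M,t})\rangle=\frac2t\,\mathbb E\langle v,g_{M,t}(x)\rangle.$$
By (14), $|a_{k+1}-a_k|\le2160$. Also $Z_{1,1}=x_1/2$, and $\|F(x)-2f(x/2)\|\le1$ by (7). So (12) gives
$$\tfrac12\operatorname{dist}_\infty(F)\le1+2160k+|a_k|.\tag{15}$$
It remains to show that $|a_k|\le C$ as soon as $t\le K^{-2}$ or $t\le d^{-2}$. Write $Z=Z_{M,t}$.

**Stopping by length.** Let $W=\frac12\prod_{2\le j\le M}(1+\mathrm itx_j)$. Then $Z=\operatorname{Im}W+tx_1\operatorname{Re}W$, and $W$ is independent of $(x_1,v_1)$. Every second partial derivative of $f$ has norm at most $1/4$ on the cube. Expand $f(Z)$ to first order about $\operatorname{Im}W$. By (12), the constant and linear terms contribute nothing to $a_k$. The remainder has norm at most $K^2t^2/8$. Thus $|a_k|\le K^2t/4$.

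**Stopping by width.** Put $V=t\sum_{j\le M}v_j$. Then $\mathbb E\|V\|^2\le1$, and by symmetry $a_k=2\mathbb E\langle V,f(Z)\rangle$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and set $\bar\ell(v):=\mathbb E\ell(v+\gamma/\sqrt d)$. Averaging (10) gives $|\langle v,f(z)\rangle-\bar\ell(v)\cdot z|\le90(\|v\|+1)$, so
$$|a_k|\le360+2\,|\mathbb E\,\bar\ell(V)\cdot Z|.$$
For $\|w\|\le1$, differentiating the Gaussian density and using (10) gives
$$\|\partial_w^2\bar\ell(v)\|_1=d\,\big\|\mathbb E\big[\ell(v+\gamma/\sqrt d)\,(\langle\gamma,w\rangle^2-\|w\|^2)\big]\big\|_1\le Cd^{3/2}(1+\|v\|).\tag{16}$$

Telescoping the product gives $Z=t\sum_jx_jW_j$, where $W_j=\frac12\operatorname{Re}\prod_{l<j}(1+\mathrm itx_l)$ has entries in $[-1,1]$. Both $W_j$ and $V-tv_j$ are independent of $(x_j,v_j)$. In $\mathbb E\,\bar\ell(V)\cdot(x_jW_j)$, expand $\bar\ell$ to first order about $V-tv_j$. The constant term vanishes because $\mathbb Ex_j=0$, and the linear term vanishes because $\mathbb Ev_j\otimes x_j=0$. By (16), the remainder has mean at most $Ct^2d^{3/2}$ in absolute value. Summing over $j$ and using $Mt^2=1$, we obtain $|a_k|\le360+Ctd^{3/2}$.

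Taking $k=\lceil2\log_2\min(K,d)\rceil$ in (15) proves the upper bound for $q=2$.

### C.2 Any fixed vocabulary

For $z\in[-1,1]^{K\times q}$ with row means $\bar z_i$, define $p(z)\in P$ by $p(z)_{ib}=\frac1q+\frac{z_{ib}-\bar z_i}{2q}$. The map $f\circ p$ is affine in each coordinate, so it is the multilinear extension of its values at the vertices. Each of its interactions is a difference of two terms (7). It is therefore within $2\Lambda(Kq,2,d)I(F)$ of an affine map on the whole cube. At a one-hot code $x$ its value is $\varphi(1/(2q))$, where $\varphi(\theta):=f(u+\theta(x-u))$.

Let $e$ be $\varphi$ minus its chord on $[0,1]$, and let $\theta$ maximise $\|e\|$. By symmetry assume $\theta\le1/2$. Then (7) gives $2\|e(\theta)\|\le\|e(2\theta)\|+I(F)$, so $\max\|e\|\le I(F)$. Hence $F(x)$ is within $2qI(F)$ of $2q\,\varphi(1/(2q))-(2q-1)f(u)$. It follows that
$$\Lambda(K,q,d)\le2q\big(1+2\Lambda(Kq,2,d)\big)\le C_q\log\big(2\min(K,d)\big).$$

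### C.3 The logarithm is necessary

Since $\Lambda\ge1/4$, we may assume that the largest power of two $n\le\min(K,d)$ is at least $4$. Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix. For $x\in\{-1,1\}^n$ put $a_j(x)=\langle x,h_j\rangle/n$, so that $\|a(x)\|=1$. Define $F(x)=(\psi(a_j(x)))_j$, where $\psi(t)=t\ln(1/|t|)$ and $\psi(0)=0$.

The binary entropy bound gives $|\psi(a)+\psi(b)-\psi(a+b)|\le(|a|+|b|)\ln2$ when $a,b$ have the same sign. Oddness extends it to all signs. Every square has $x+x'=y+y'$, so $I(F)\le4\ln2<3$.

Let $D=\operatorname{dist}_\infty(F)$. Since $F$ is odd, a best approximation $L$ may be taken linear. We have $F(h_j)=0$, so $\|Lh_j\|\le D$. A uniform $x$ and a uniform row $h_j$ have the same second moments, so $\mathbb E\|Lx\|^2\le D^2$. By Jensen's inequality and $\mathbb E\sum_ja_j^4\le3/n$,
$$2D\ge\mathbb E\|F(x)\|\ge\mathbb E\langle F(x),a(x)\rangle=-\tfrac12\mathbb E\sum_ja_j^2\ln a_j^2\ge-\tfrac12\ln\mathbb E\sum_ja_j^4\ge\tfrac12\ln\frac n3.$$
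Thus $\Lambda(K,q,d)\ge\frac1{12}\ln(n/3)$. □

## D PROOF OF THEOREM 4.1 AND THE REMAINING LOWER BOUNDS

**A random corpus.** Put $N=8Kq$. Suppose that $T<K/2$ satisfies
$$\Pr\big(|\mathrm{Bin}(K,1/q)-K/q|>T\big)\le1/(4N^2).\tag{17}$$
Draw independent uniform sentences $x^1,\dots,x^N$. Let $a_j(x)$ be the number of slots in which $x$ and $x^j$ agree, minus $K/q$. Call $j$ *active* at $x$ if $|a_j(x)|>T$.

The probability that some sentence has $K$ active indices is at most $q^KN^K(4N^2)^{-K}\le1/4$. The probability that some $l\ne j$ is active at some $x^j$ is at most $1/4$. Fix an outcome in which neither event occurs. Since $a_j(x^j)=K-K/q>T$, the sentences are distinct. Let $\nu$ be uniform on them. With $e_j$ the standard basis of $\mathbb R^N$, define
$$F(x):=\frac1{K-K/q}\sum_{j\text{ active at }x}a_j(x)\,e_j.$$

**It is far from additive.** We have $F(x^j)=e_j$. Scalar additive functions restricted to the corpus form a subspace $E\subseteq\mathbb R^N$ of dimension at most $Kq$. Projecting each output coordinate onto $E$ gives
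$$\operatorname{dist}_\nu(F)^2=1-\dim E/N\ge7/8.\tag{18}$$

**It is close to additive on every small set.** Given $m$ sentences, let $H$ be the set of indices active at any of them, so $|H|\le mK$. The map $L_H=(K-K/q)^{-1}\sum_{j\in H}a_je_j$ is additive. At each of the $m$ sentences, $F-L_H$ is supported on $H$ and has entries of absolute value at most $2T/K$. Therefore
$$\|F(x)-L_H(x)\|\le2T\sqrt{m/K}\quad\text{at these sentences},\qquad I(F)\le16T/\sqrt K.\tag{19}$$

**Length equal to vocabulary.** Take $K=q=s\ge100$ and $T=8+4\log_2s$. Then $T<s/2$ and $T\le6\log_2s$. The binomial has mean one, and it is at least $k$ with probability at most $1/k!\le2^{1-k}$. So the probability in (17) is at most $2^{-T}=1/(4N^2)$. Now (18) and (19) prove Theorem 4.1 for $K=q=s$. Ignoring extra slots and merging extra words gives the general case. □

**Large vocabulary.** Take $q=K^2$, $K>28$ and $T=14$. The probability in (17) is at most $(K/q)^{15}=K^{-15}\le1/(4N^2)$. By (18) and (19), $\Lambda(K,K^2)\ge c\sqrt K$. Monotonicity and $\Lambda\ge1/4$ complete the proof of Theorem 2.5(c). □

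**Reducing the width.** Return to $K=q=s\ge100$. Let $G$ be an $s\times N$ matrix of independent uniform signs, divided by $\sqrt s$. An $m\times n$ matrix of independent uniform signs has operator norm at most $C(\sqrt m+\sqrt n+\theta)$ with probability at least $1-2e^{-\theta^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $\theta^2=4s\ln N+\ln8$ and a union bound. With probability at least $3/4$, every submatrix of $G$ with at most $4s$ columns has norm at most $C\sqrt{\log s}$.

Every interaction of $F$ is supported on at most $4s$ coordinates. So on this event, (19) gives $I(GF)\le C\log^{3/2}s/\sqrt s$.

The quantity $1-\operatorname{dist}_\nu(GF)^2$ is $1/N$ times the sum of the squared projections of the rows of $G$ onto $E$. Its mean is $\dim E/N\le1/8$, so it is at most $1/2$ with probability at least $3/4$. A matrix with both properties shows that $\Lambda(s,s,s)\ge c\sqrt s/\log^{3/2}s$. Monotonicity and $\Lambda\ge1/4$ complete the proof of Theorem 2.5(a). □

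## E PROOF OF THEOREM 4.2

**The network.** Identify slots and words with the field $\mathbb F_K$. Let $\nu$ be uniform on the $K^3$ sentences $x^j$ that list the values of polynomials of degree at most two. Any two of them agree in at most two slots. Let $A_j(x)$ count the agreements of $x$ with $x^j$. Put $n=\lceil\sqrt K\rceil$, $T=3n$ and $\rho=K^{3/8}$. With $x$ in one-hot code, define
$$F(x):=\Big(\rho\,x,\ \big(\max(A_j(x)-T,0)\big)_j\Big).$$
An edit that changes $m$ slots has an effect of norm at least $\rho\sqrt{2m}$.

**Few neurons fire.** Call $j$ active at $x$ if $A_j(x)>T$. If $n$ neurons were active, their agreement sets would cover at least $nT-2\binom n2>K$ slots. So fewer than $n$ are active at any sentence.

Now fix an edit that changes a set $S$ of $m$ slots. Let $\alpha_j$ and $\alpha'_j$ count the agreements with $x^j$ inside $S$, before and after the edit. Put $b_j=\min(\alpha_j,T)+\min(\alpha'_j,T)$. We claim that for every set $H$ of at most $4n$ neurons,
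$$\Big(\sum_{j\in H}b_j^2\Big)^{1/2}\le2\sqrt{11nm}\le\varepsilon\rho\sqrt{2m}.\tag{20}$$
To see this, choose for each $j\in H$ a set of $\min(\alpha_j,T)$ slots of $S$ where the old words agree with $x^j$. Any two of these sets share at most two slots. The Gram matrix of their indicator vectors therefore has norm at most $T+2|H|\le11n$. Pairing these vectors with the indicator of $S$ gives $\sum_{j\in H}\min(\alpha_j,T)^2\le11nm$. The same holds for $\alpha'$, which proves the first inequality. The second uses $n\le2\sqrt K$.

**The context barely matters.** Compare the effects of the edit in two contexts. The one-hot parts cancel, and only the at most $4n$ neurons active at one of the four sentences contribute. Write $\max(a-T,0)=a-\min(a,T)$. The linear term cancels too.

For any number $\beta\ge0$ of agreements outside $S$, the difference $\min(\alpha+\beta,T)-\min(\beta,T)$ lies in $[0,\min(\alpha,T)]$. So coordinate $j$ of $\Delta-\Delta'$ has absolute value at most $b_j$. Part (a) follows from (20).

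**The order barely matters.** Let the edit be $x\to x^*$, and let $H$ be the set of neurons with $\mu^*_j\ne0$. Each is active at an endpoint, so $|H|\le2n$. Changing slot $i$ changes $A_j$ by some $\sigma_{ij}\in\{-1,0,1\}$ that does not depend on the order. The output of neuron $j$ also changes by $\sigma_{ij}$, unless the counts before and after the step are both at most $T$. In that case it does not change, and if $\sigma_{ij}\ne0$ we call the step *missed* by $j$.

Just before the first missed downward step, $A_j\le T$. At that moment $A_j$ is at least the number of downward steps still to come, including this one. So at most $\min(\alpha_j,T)$ downward steps are missed. Reversing the path shows that at most $\min(\alpha'_j,T)$ upward steps are missed.

Let $w^\circ$ be the readout computed with each neuron's change replaced by $\sigma_{ij}$. It does not depend on the order. By Cauchy–Schwarz and (20),
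$$\sum_i|w_{\pi,i}-w_i^\circ|\le\frac{\sum_{j\in H}|\mu_j^*|\,b_j}{\|\mu^*\|^2}\le\frac{\varepsilon\rho\sqrt{2m}}{\|\mu^*\|}\le\varepsilon.$$
The same bound holds for the mean $\phi$ over orders. This proves (b).

**The corpus is not additive.** We have $F(x^j)=(\rho x^j,(K-T)e_j)$, and $T\le K/2$. Scalar additive functions span a space of dimension at most $K^2$ on the $K^3$ corpus sentences. As in (18), $\operatorname{dist}_\nu(F)^2\ge(K-T)^2(1-1/K)$. The total variance is at most $\rho^2K+(K-T)^2$. The explained fraction is therefore at most
$$\frac{\rho^2K}{(K-T)^2}+\frac1K\le5K^{-1/4}.\qquad\square$$
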